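\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{A Two-Sided Error Estimate for\\ Optimal-Transport Counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic optimal transport is known to reproduce the counterfactuals of a structural causal model when the intervened variable is exogenous and the counterfactual map is the gradient of a convex function. Arbitrarily small perturbations of the model can break both conditions. We determine the size of the resulting error. For a strongly monotone and Lipschitz counterfactual map, the error is bounded above and below by constant multiples of the sum of two terms: a Wasserstein distance measuring confounding, and the distance from the map to the linear space of all gradients. This holds for every factual density comparable to a log-concave or Student density, and the upper bound extends to all bounded densities. In the Gaussian case the constants do not depend on the dimension. For bounded maps that are only monotone, we prove a square-root bound and show that its exponent is optimal.
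\end{abstract}

\textbf{Keywords:} Counterfactuals, Optimal transport, Causality, Polar factorization, Monotone operators

\section{Introduction}

A \emph{counterfactual} assigns to an individual the features that this individual would have had under another value of some attribute, for instance the blood markers of a patient had she been treated. A structural causal model defines such an assignment \citep{pearl}, but the model is rarely known. Optimal transport offers a substitute that depends only on the distributions of the two groups \citep{black}.

The theoretical support for this substitution is the main theorem of \citet[Section~5.2]{delara}. If the attribute is exogenous and the structural counterfactual map $T^*$ is the gradient of a convex function, then $T^*$ equals the optimal transport map $T$. These hypotheses are fragile. A weak hidden confounder violates the first, and a weak interaction between two features can violate the second. The theorem then says nothing about $T-T^*$.

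This paper finds the order of that error. Being the gradient of a convex function combines an inequality, monotonicity, with an equation, vanishing curl. We keep the inequality, drop the equation, and drop exogeneity. Our main result has the form
\[
 \norm{T-T^*}_{L^2}\ \asymp\ \underbrace{W_2(\text{counterfactual law},\ \text{observed law})}_{\text{confounding}}\ +\ \underbrace{\inf_{\psi}\norm{T^*-\nabla\psi}_{L^2}}_{\text{non-gradient part}} .
\]
The potential $\psi$ need not be convex, so the second term is a linear least-squares residual. Neither term is assumed to be small.

\subsection{Outline of contributions}

Section~\ref{sec:models} fixes the setting. The results are in Section~\ref{sec:results}, and the longer proofs are in the appendix.
\begin{enumerate}
\item In Section~\ref{sec:gap}, we bound the excess transport cost of a monotone map by its distance to gradients. One argument covers all bounded densities. A second one is dimension-free for Gaussian measures.
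\item In Section~\ref{sec:main}, we deduce the two-sided estimate (Theorem~\ref{thm:main}). We also treat monotone maps that may be degenerate or discontinuous (Theorem~\ref{thm:weak}).
\item In Section~\ref{sec:triangular}, we specialize to models with one noise per feature, where the error is governed by the interactions between features.
\item In Section~\ref{sec:examples}, we examine the role of the hypotheses and show that the exponent in Theorem~\ref{thm:weak} cannot be improved.
\end{enumerate}

\subsection{Related work}

The closest works are those of \citet{delara} and of \citet{ganassali}. The latter gives necessary and sufficient conditions for structural counterfactuals to be cyclically monotone, and singles out the diagonal non-decreasing maps among triangular ones. \citet{torous} and \citet{ribeiro} identify counterfactuals through optimal transport under monotonicity assumptions. These results concern exact coincidence, which is the zero-error case of our question.

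Our estimates also relate to the stability of optimal transport maps. When $T^*$ is itself a regular convex gradient, the linear bound in the confounding term is due to \citet{manole}; see \citet{gigli} for an earlier square-root bound. Without regularity one has H\"older bounds \citep{delalande}, whose sharp exponents were found recently for several classes of source measures \citep{openai,wang}. All these results compare two convex gradients. To apply them here one would need a \emph{convex} potential whose gradient is close to $T^*$, and nothing forces the best potential $\psi$ to be convex. \citet{brenier} observed that his polar factorization linearizes at the identity to the Helmholtz decomposition. To our knowledge, Theorem~\ref{thm:main} is the first two-sided comparison of the two decompositions outside this perturbative regime.

The proofs borrow several ideas. Lemma~\ref{lem:interp} extends the interpolation estimate of \citet{mccann} to maps that are not gradients. In the Gaussian case we integrate by parts a transport map together with its inverse, as \citet{bolley} do. The last step of Theorem~\ref{thm:weak}, from a duality gap to a distance between maps, is an elementary variant of the regularization argument of \citet{wang}.

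\section{Counterfactual models}\label{sec:models}

We use the framework of \citet{delara}. The law of a random variable $V$ is $\mathcal L(V)$, the identity map is $I$, and $W_r$ is the Wasserstein distance of order $r$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm.

\subsection{Structural counterfactuals}

An acyclic structural causal model generates features $X\in\R^d$ and an attribute $S$ with finitely many values. Solving its equations gives measurable maps $f_s$ such that $X=f_S(U_X)$ and $X_{S=s}=f_s(U_X)$. Here $U_X$ collects the exogenous parents of $X$, and $X_{S=s}$ denotes the features after the intervention $\operatorname{do}(S=s)$.

Fix two values $s,s'$ of positive probability. The factual and counterfactual distributions are
\[
 \mu_s:=\mathcal L(X\mid S=s),\qquad \mu_{\langle s'|s\rangle}:=\mathcal L(X_{S=s'}\mid S=s).
\]
Two assumptions on the model will appear.
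\begin{description}
\item[Assumption (I)] \emph{The maps $f_s$ are injective.}
\item[Assumption (RE)] \emph{No feature is a parent of $S$, and the exogenous parents of $S$ are independent of $U_X$.}
\end{description}
Under (I), the counterfactual of $x$ is $T^*(x):=f_{s'}(f_s^{-1}(x))$, and $T^*_\sharp\mu_s=\mu_{\langle s'|s\rangle}$. Under (RE), we have $\mu_{\langle s'|s\rangle}=\mu_{s'}$. We do not assume (RE) unless we say so.

\subsection{Transport-based counterfactuals}

Throughout, $\mu:=\mu_s$ has a Lebesgue density $p$, and both $\mu$ and $\mu_{s'}$ have finite second moments. By Brenier's theorem \citep[Theorem~2.12]{villani}, a unique coupling of $\mu$ and $\mu_{s'}$ minimizes the mean squared distance. It is induced by a map $T=\nabla u$ with $u$ convex. We study the error $T-T^*$.

\section{Theoretical results}\label{sec:results}

\subsection{Measuring the failure of the two hypotheses}

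Residuals are measured with a weight that dominates the factual density.
\begin{description}
\item[Assumption (D)] \emph{There are an open convex set $\D$ with $\mu(\D)=1$ and a function $q:\D\to(0,\infty)$ such that $p\le q$ almost everywhere on $\D$ and $q^{-1/d}$ is convex.}
\item[Assumption (G)] \emph{Assumption (D) holds with $\D=\R^d$ and with $q$ a multiple of a Gaussian density, whose covariance matrix has condition number $\kappa$.}
\end{description}
The convexity condition in (D) is that of \citet{borell}. One can take $q=p$ for every log-concave or Student density. Every bounded density satisfies (D) with a constant $q$.

\begin{definition}
Let $r\in\{1,2\}$. The \emph{confounding defect} is $\delta_r:=W_r(\mu_{\langle s'|s\rangle},\mu_{s'})$. The \emph{gradient defect} of a Borel map $R:\D\to\R^d$ is
\[
 \rho_r(R):=\inf_\psi\Big(\int_\D\norm{R-\nabla\psi}^r q\dd x\Big)^{1/r},
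\]
where $\psi$ ranges over all locally Lipschitz functions on $\D$.
\end{definition}

For $a\ge0$, we call $R$ \emph{$a$-monotone} if $\ip{R(x)-R(z)}{x-z}\ge a\norm{x-z}^2$ for all $x,z\in\D$, and \emph{monotone} if this holds with $a=0$. A hypothesis on $T^*$ always refers to a fixed Borel version defined on all of $\D$. Under the hypotheses of \citet{delara}, $T^*$ is monotone and both defects vanish.

\subsection{The excess cost of a monotone map}\label{sec:gap}

For $R\in L^2(\mu;\R^d)$, define
\begin{equation}\label{eq:gap}
 \gap(R):=\sup\big\{\E\ip{R(Z_1)}{Z_0-Z_1}\ :\ Z_0\sim\mu,\ Z_1\sim\mu\big\}.
\end{equation}
By gluing, every coupling of $\mu$ and $R_\sharp\mu$ is the law of some $(Z_0,R(Z_1))$. Hence
\begin{equation}\label{eq:monge}
 2\gap(R)=\int\norm{x-R(x)}^2\dd\mu(x)-W_2^2(\mu,R_\sharp\mu),
\end{equation}
which is the Monge gap of \citet{uscidda}.

We will bound $\gap(R)$ by integrating $R$ along the segment from $Z_1$ to $Z_0$. Gradients contribute nothing on average, because the endpoints have the same law. The difficulty is that the segments could concentrate where $R-\nabla\psi$ is large. Monotonicity rules this out.

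\begin{lemma}\label{lem:interp}
Assume (D), and let $R\in L^2(\mu;\R^d)$ be monotone on $\D$. The supremum in \eqref{eq:gap} is attained by a pair such that, for every $t\in(0,1)$, the point $Z_t:=(1-t)Z_0+tZ_1$ has a density bounded by $2^{d/2}q$.
\end{lemma}

\begin{proposition}\label{prop:general}
Assume (D), and let $R\in L^2(\mu;\R^d)$ be $b$-monotone on $\D$ with $b\ge0$. Let $v^2$ be the trace of the covariance matrix of $\mu$. Then
\begin{itemize}
\item[(i)] $\gap(R)\le 2^{d/2}\rho_2(R)^2/(2b)$ if $b>0$;
\item[(ii)] $\gap(R)\le 2^{1+d/4}\,v\,\rho_2(R)$;
\item[(iii)] $\gap(R)\le 2^{d/2}\operatorname{diam}(\D)\,\rho_1(R)$ if $\D$ is bounded.
\end{itemize}
\end{proposition}

Under (G) we can remove the dimension by a different argument, which follows $\gap$ along the Ornstein--Uhlenbeck semigroup.

\begin{proposition}\label{prop:gauss}
Assume (G). If $R$ is $b$-monotone with $b>0$ and $L$-Lipschitz, then $\gap(R)\le\kappa L^2b^{-3}\rho_2(R)^2$.
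\end{proposition}

\subsection{How far optimal transport is from causality}\label{sec:main}

We can now state the main result. It requires nothing of $\mu_{s'}$ beyond a second moment.

\begin{theorem}\label{thm:main}
Assume (I) and (D). Suppose that $T^*$ is $a$-monotone with $a>0$ and $L$-Lipschitz on $\D$. Then
\begin{equation}\label{eq:upper}
 \norm{T-T^*}_{L^2(\mu)}\le\frac La\big(5\,\delta_2+2\,\Gamma\rho_2(T^*)\big)
\end{equation}
with $\Gamma=2^{d/4}$. Under (G), the inequality also holds with the dimension-free constant $\Gamma=3\sqrt\kappa\,L/a$. Conversely, if $q\le Kp$ almost everywhere on $\D$, then
\begin{equation}\label{eq:lower}
 \norm{T-T^*}_{L^2(\mu)}\ge\max\big\{\delta_2,\ K^{-1/2}\rho_2(T^*)\big\}.
\end{equation}
\end{theorem}

The lower bound records two immediate obstructions to $T=T^*$. The content of the theorem is that they account for the whole error, up to a constant. With the two propositions at hand the proof is short, so we give it here.

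\begin{proof}
The pair $(T^*,T)$ couples $\mu_{\langle s'|s\rangle}$ and $\mu_{s'}$, so the error is at least $\delta_2$. If $q\le Kp$, then $p>0$ almost everywhere on $\D$. The convex potential $u$ of $T$ is therefore finite, hence locally Lipschitz, on $\D$. Taking $\psi=u$ completes the proof of \eqref{eq:lower}.

For the upper bound, write $R=T^*$ and $R'=R-\frac a2I$. The map $R'$ is $\frac a2$-monotone and has the same gradient defect as $R$. It is also $L$-Lipschitz, since $\norm{R'(x)-R'(z)}^2\le(L^2-\frac34a^2)\norm{x-z}^2$. Proposition~\ref{prop:general}(i), or Proposition~\ref{prop:gauss} under (G), gives
\[
 \gap(R')\le\Gamma^2\rho_2(R)^2/a .
\]

By gluing, choose $Z_0,Z_1\sim\mu$ such that $\E\norm{T(Z_0)-R(Z_1)}^2=\delta_2^2$. Put $\theta^2=\E\norm{Z_0-Z_1}^2$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
 \norm{T-R}_{L^2(\mu)}\le\delta_2+L\theta .
\end{equation}
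The pair $(Z_1,T(Z_0))$ couples $\mu$ and $\mu_{s'}$, so the optimality of $T$ yields $\E\ip{T(Z_0)}{Z_0-Z_1}\ge0$. Thus $\E\ip{R(Z_1)}{Z_0-Z_1}\ge-\delta_2\theta$. Since $Z_0$ and $Z_1$ have the same law, we also have $\E\ip{Z_1}{Z_0-Z_1}=-\theta^2/2$. Therefore
\[
 \frac a4\theta^2-\delta_2\theta\le\E\ip{R'(Z_1)}{Z_0-Z_1}\le\gap(R')\le\frac{\Gamma^2\rho_2(R)^2}{a}.
\]
It follows that $\theta\le\frac2a(2\delta_2+\Gamma\rho_2(R))$. Insert this in \eqref{eq:triangle} and use $L\ge a$.
\end{proof}

\begin{remark}
The proof applies to any $a$-monotone, $L$-Lipschitz map $R$, with $W_2(R_\sharp\mu,\mu_{s'})$ in place of $\delta_2$. This gives a bound without (I), when counterfactuals may be random. Set $\eta^2=\E[\norm{X_{S=s'}-R(X)}^2\mid S=s]$. Then $W_2(R_\sharp\mu,\mu_{s'})\le\eta+\delta_2$, and so
\[
 \E\big[\norm{X_{S=s'}-T(X)}^2\mid S=s\big]^{1/2}\le\frac La\big(6\eta+5\delta_2+2\Gamma\rho_2(R)\big).
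\]
\end{remark}

A convex gradient need not be strongly monotone, or even continuous. The next theorem allows the same freedom.

\begin{theorem}\label{thm:weak}
Assume (I) and (D), and suppose that $T^*$ is monotone on $\D$.
\begin{itemize}
\item[(i)] Under (RE), the quadratic transport cost of $T^*$ exceeds that of $T$ by at most $2^{2+d/4}\,v\,\rho_2(T^*)$.
\item[(ii)] Suppose that $q$ equals a constant $m$, and that $\D$, $T^*(\D)$ and $\operatorname{supp}\mu_{s'}$ lie in the centered ball of radius $\ell$. Then, with or without (RE),
\[
 \norm{T-T^*}_{L^1(\mu)}\le C(d,\ell,m)\,\big(\delta_1+\rho_1(T^*)\big)^{1/2}.
\]
\end{itemize}
\end{theorem}

When $\rho_2(T^*)=0$, item (i) and the uniqueness of $T$ give $T=T^*$. This recovers the theorem of \citet{delara} for every bounded density.

\subsection{Models with one noise per feature}\label{sec:triangular}

Suppose that each feature has its own scalar noise and increases with it. If the features are numbered in a topological order, then $T^*$ is \emph{triangular}, meaning that $T^*_k$ depends only on $x_1,\dots,x_k$. For $j<k$, the derivative $\partial_jT^*_k$ measures how the effect of the intervention on feature $k$ varies with feature $j$.

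For Gaussian features, these interactions determine the order of the error. Let $(h_\alpha)_{\alpha\in\mathbb N^d}$ be the orthonormal Hermite polynomials, and define the negative Sobolev norm
\[
 \norm{f}_{-1}^2:=\sum_\alpha\frac{\ip{f}{h_\alpha}_{L^2(\mu)}^2}{|\alpha|+2}.
\]

\begin{corollary}\label{cor:hermite}
Assume (I) and (RE), and let $\mu$ be the standard Gaussian measure. Suppose that $T^*$ is $a$-monotone with $a>0$ and $L$-Lipschitz. Then
\[
 \rho\le\norm{T-T^*}_{L^2(\mu)}\le\frac{6L^2}{a^2}\,\rho,\qquad\text{where}\quad
 \rho^2=\sum_{j<k}\norm{\partial_jT^*_k-\partial_kT^*_j}_{-1}^2 .
\]
In particular, $\rho^2=\sum_{j<k}\norm{\partial_jT^*_k}_{-1}^2$ if $T^*$ is triangular.
\end{corollary}

In the triangular case, $\rho=0$ exactly when $T^*$ is diagonal, which is the criterion of \citet{ganassali}. For smoother triangular maps on a bounded domain, the monotonicity hypothesis can be removed.

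\begin{corollary}\label{cor:smooth}
Assume (I) and (D), with $\D$ bounded, $q$ constant, and $p$ bounded away from zero on $\D$. Suppose that $T^*$ is triangular and $C^1$, that $\partial_kT^*_k\ge a>0$ for every $k$, and that $T^*$ and its Jacobian are $L$-Lipschitz. Then
\[
 C^{-1}\big(\delta_2+\rho_2(T^*)\big)\le\norm{T-T^*}_{L^2(\mu)}\le C\big(\delta_2+\rho_2(T^*)\big),
\]
where $C$ depends only on $\D,p,q,a$ and $L$.
\end{corollary}

\subsection{Examples}\label{sec:examples}

Monotonicity cannot simply be omitted from Theorem~\ref{thm:main}. Indeed, for $T^*=-I$ and $\mu=\mu_{s'}$ a centered Gaussian, both defects vanish while $T=I$.

The examples below use the model
\[
 S=U_S,\qquad X_1=U_1,\qquad X_2=(1-S)U_2+S\,g(X_1,U_2),
\]
where $U_S$ is a fair Bernoulli variable independent of $(U_1,U_2)\sim\mu$, and $g$ is strictly increasing in its second argument. Assumptions (I) and (RE) hold, and $T^*(x)=(x_1,g(x))$ for $(s,s')=(0,1)$.

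\begin{example}[The distance to diagonal maps does not give the right order]
Let $\mu$ be standard Gaussian, $q=p$, and $g(x)=x_2+\frac1{2n}\cos(x_1)\sin(nx_2)$. The distance in $L^2(\mu)$ from $T^*$ to the diagonal maps is of order $1/n$. On the other hand, one can take $a=\frac12$ and $L=\frac32$, and the potential
\[
 \psi(x)=\tfrac12\norm{x}^2-\tfrac1{2n^2}\cos(x_1)\cos(nx_2)
\]
shows that $\rho_2(T^*)\le1/(2n^2)$. By Theorem~\ref{thm:main}, the error is at most $27/n^2$.
\end{example}

\begin{example}[The weight $q$ cannot be replaced by an arbitrary $p$]
Let $g(x)=x_2+\varphi(x_1)$, where $\varphi(t)$ is $5t/3$ clipped to $[-\frac32,\frac32]$. Then $T^*$ is Lipschitz and $\frac16$-monotone on $\R^2$. Let $\mu$ be uniform on the four discs of radius $\frac1{10}$ centered at
\[
 (1,-\tfrac32),\qquad(1,0),\qquad(-1,\tfrac32),\qquad(-1,0).
\]
On these discs, $T^*$ is the gradient of $\frac12\norm{x}^2+x_2\varphi(x_1)$, so its distance to gradients in $L^2(\mu)$ is zero. Now obtain $Z_0$ from $Z_1$ by translating each disc onto the next one in the list, cyclically. This gives $\gap(T^*)\ge\frac14(0+\frac14+0+\frac14)>0$, and hence $T\ne T^*$.
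\end{example}

\begin{example}[The exponent $1/2$ is optimal]\label{ex:sharp}
Let $\mu$ be uniform on $\D=(0,1)^2$, let $q=1$, and set
\[
 g(x)=n^{-2}\big(x_2+\pi^{-1}\cos(\pi nx_1)\big).
\]
Then $T^*$ is $\frac1{2n^2}$-monotone, $2$-Lipschitz and bounded by $2$. Comparing it with the gradient $(x_1,n^{-2}x_2)$ gives $\rho_1(T^*)\le\rho_2(T^*)\le n^{-2}$. Let $T^{(n)}$ be the optimal map.

Rescale the source by $x\mapsto(nx_1,x_2)$ and the target by $y\mapsto(ny_1,n^2y_2)$. This multiplies $\ip xy$ by $n^2$, so it preserves optimality. The folding map $z\mapsto(\operatorname{dist}(z_1,2\mathbb Z),z_2)$ is $1$-Lipschitz and is an isometry on each strip $[k,k+1]\times\R$. It sends the two rescaled measures, conditioned on any of their $n$ strips, to the two measures of the case $n=1$. Every coupling therefore costs at least the optimum for $n=1$, and copying $T^{(1)}$ in each strip attains this cost. Consequently,
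\[
 \norm{T^{(n)}-T^*}_{L^1(\mu)}\ge\int|T^{(n)}_1-x_1|\dd\mu=\frac cn,\qquad c:=\int|T^{(1)}_1-x_1|\dd\mu .
\]
If $c$ were zero, the potential of $T^{(1)}$ would be $x_1^2/2$ plus a function of $x_2$. The target would then have independent coordinates, which is false. So $c>0$.

The exponent in Theorem~\ref{thm:weak}(ii) is thus optimal, even without confounding. The example also shows that the constant in \eqref{eq:upper} must grow at least like $\sqrt{L/a}$.
\end{example}

\section{Conclusion}

We replaced the exact coincidence of optimal-transport and structural counterfactuals by matching upper and lower bounds on their distance. For regular monotone counterfactual maps, the error has the order of the confounding defect plus the gradient defect. Two questions remain open. We do not know whether the constant in Theorem~\ref{thm:main} can be made dimension-free for all log-concave densities, and we have not determined its optimal dependence on $L/a$.

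\appendix

\section{Proofs of Section~\ref{sec:gap}}

We use the following published results.
\begin{itemize}
\item[(F1)] Let $B$ be the Brenier map from $\mu$ to a measure with density $p'$. At $\mu$-almost every $x$, the map $B$ has an Alexandrov derivative $H(x)$, which is symmetric positive definite and satisfies $p(x)=p'(B(x))\det H(x)$ \citep[Section~4]{mccann}.
\item[(F2)] Suppose that, on a set of full $\mu$-measure, $F$ is injective and approximately differentiable with invertible differential. Then $F_\sharp\mu$ has a density, equal to $p(x)/|\det DF(x)|$ at $F(x)$ for $\mu$-almost every $x$ \citep[Lemma~5.5.3]{ags}.
\item[(F3)] The Brenier map between two smooth positive densities on $\R^d$ is a smooth diffeomorphism of $\R^d$ \citep[Corollary~5]{cordero}.
\item[(F4)] The Yosida approximations of a maximal monotone operator on $\R^d$ are monotone and Lipschitz. On the domain of the operator, they converge pointwise to its selection of least norm and are bounded in norm by that selection \citep[Proposition~2.6]{brezis}. The operator is single-valued at almost every point of its domain \citep{alberti}.
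\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
\emph{Step 1. Regular maps.} Suppose that $R$ is smooth, Lipschitz and $b$-monotone on $\R^d$ with $b>0$. It is then a diffeomorphism of $\R^d$. Let $B$ be the Brenier map from $\mu$ to $R_\sharp\mu$, and set
\[
 \sigma:=R^{-1}\circ B,\qquad\sigma_t:=(1-t)I+t\sigma .
\]
The map $\sigma$ preserves $\mu$, and $(Z_0,\sigma(Z_0))$ attains the supremum in \eqref{eq:gap}.

We claim that $\sigma_t$ is injective where $B$ is defined. Suppose that $\sigma_t(x)=\sigma_t(x')$, and write $z=\sigma(x)$, $z'=\sigma(x')$. Then $(1-t)(x-x')=-t(z-z')$. Since $B$ is monotone,
\[
 0\le(1-t)\ip{B(x)-B(x')}{x-x'}=-t\ip{R(z)-R(z')}{z-z'}\le-tb\norm{z-z'}^2 .
\]
Thus $z=z'$ and $x=x'$.

By (F1), at $\mu$-almost every $x$ the approximate differential of $\sigma$ is $N^{-1}H$, where $H=H(x)$ and $N=DR(z)$. Its determinant is $p(x)/p(z)$. Let $\lambda_1,\dots,\lambda_d$ be its complex eigenvalues. If $H\zeta=\lambda N\zeta$ with $\zeta\neq0$, then $\zeta^*H\zeta=\lambda\,\zeta^*N\zeta$, where $\zeta^*H\zeta>0$ and $\operatorname{Re}\zeta^*N\zeta>0$. Hence $\operatorname{Re}\lambda>0$, and
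\[
 |1-t+t\lambda|^2\ge(1-t)^2+t^2|\lambda|^2\ge\tfrac12(1-t+t|\lambda|)^2 .
\]
The superadditivity of the geometric mean gives
\[
 \sqrt2\,|\det D\sigma_t(x)|^{1/d}\ge\prod_{j}(1-t+t|\lambda_j|)^{1/d}\ge1-t+t\Big(\frac{p(x)}{p(z)}\Big)^{1/d}.
\]
By (F2), $Z_t$ has a density $p_t$. Using (D), we obtain for $\mu$-almost every $x$
\[
 \sqrt2\,p_t(\sigma_t(x))^{-1/d}\ge(1-t)p(x)^{-1/d}+t\,p(z)^{-1/d}\ge q(\sigma_t(x))^{-1/d}.
\]
This means that $p_t\le2^{d/2}q$ almost everywhere.

\emph{Step 2. Approximation.} In general, extend $R$ to a maximal monotone operator. By (F4) and dominated convergence, its Yosida approximations tend to $R$ in $L^2(\mu)$. Mollifying them and adding small multiples of $I$, we obtain maps $R_n\to R$ in $L^2(\mu)$ to which Step~1 applies. Let $\pi_n$ be the corresponding couplings. They have fixed marginals, so a subsequence converges weakly to a coupling $\pi$ of $\mu$ with itself.

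The objective in \eqref{eq:gap} is Lipschitz in $R\in L^2(\mu)$, uniformly in the coupling. For Lipschitz $R$ it is weakly continuous in the coupling, because the integrand has quadratic growth and the marginals are fixed. It is therefore jointly continuous, and $\pi$ is a maximizer for $R$. The bound on the law of $Z_t$ passes to the limit against nonnegative functions in $C_c(\D)$. This suffices, since $Z_t\in\D$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Take $(Z_0,Z_1)$ from Lemma~\ref{lem:interp} and put $V=Z_0-Z_1$. Let $\psi$ be locally Lipschitz and $w=R-\nabla\psi$. We may assume that $w\in L^2(q)$ for (i) and (ii), and that $w\in L^1(q)$ for (iii).

Each $Z_t$ has a density. By Fubini's theorem, almost surely $\psi$ is differentiable at $Z_t$ for almost every $t$, so that $\psi(Z_0)-\psi(Z_1)=\int_0^1\ip{\nabla\psi(Z_t)}{V}\dd t$. Monotonicity gives $\ip{R(Z_t)-R(Z_1)}{V}\ge b(1-t)\norm V^2$. Integrating in $t$, we find
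\[
 \ip{R(Z_1)}{V}+\frac b2\norm V^2\le\psi(Z_0)-\psi(Z_1)+\int_0^1\norm{w(Z_t)}\,\norm V\dd t .
\]
The left side and the last term are integrable, so $\psi(Z_0)-\psi(Z_1)$ has an integrable negative part. Clipping $\psi$ to $[-n,n]$ makes this difference centered and does not increase its negative part. Fatou's lemma then gives $\E[\psi(Z_0)-\psi(Z_1)]\le0$. Hence
\begin{equation}\label{eq:key}
 \gap(R)+\frac b2\,\E\norm V^2\le\int_0^1\E\big[\norm{w(Z_t)}\,\norm V\big]\dd t .
\end{equation}

Put $\theta^2=\E\norm V^2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:interp} give, after minimizing over $\psi$,
\[
 \gap(R)\le2^{d/4}\rho_2(R)\,\theta-\tfrac b2\theta^2 .
\]
Maximizing over $\theta$ proves (i), and the bound $\theta\le2v$ proves (ii). For (iii), use $\norm V\le\operatorname{diam}(\D)$ and Lemma~\ref{lem:interp} in \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
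Write $q\dd x=m\gamma$, where $\gamma$ is a Gaussian probability measure. If $\pi$ couples $\mu$ with itself, then $m^{-1}\pi+(I\times I)_\sharp(\gamma-m^{-1}\mu)$ couples $\gamma$ with itself. So the value of \eqref{eq:gap} for $\mu$ is at most $m$ times its value for $\gamma$. As $\rho_2^2$ carries the same factor $m$, we may assume that $\mu=\gamma$ and $m=1$. After a translation, $\gamma=\mathcal N(0,\Sigma)$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Sigma$.

We use the Ornstein--Uhlenbeck semigroup and its generator \citep[Section~2.7]{bgl}, both acting componentwise:
\[
 P_tf(x)=\int f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\dd\gamma(y),\qquad
 \mathsf Lf=\tr(\Sigma\nabla^2f)-\ip{x}{\nabla f}.
\]
If $\xi\in L^2(\gamma)$ is a $C^1$ vector field whose divergence has an integrable negative part, then
\begin{equation}\label{eq:ibp}
 \int\dv\xi\dd\gamma=\int\ip{\Sigma^{-1}x}{\xi(x)}\dd\gamma(x).
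\end{equation}
To see this, integrate by parts against cutoffs that increase to $1$ and whose gradients tend uniformly to $0$.

\emph{Step 1. A bound on Jacobians.} In Steps 1 and 2, assume also that $R$ is smooth with bounded second derivatives. By (F3), the Brenier map $B$ from $\gamma$ to $R_\sharp\gamma$ is a diffeomorphism. So are the $\gamma$-preserving maps $\sigma=R^{-1}\circ B$ and $\tau=\sigma^{-1}$. Take the maximizing pair $Z_1=\sigma(Z_0)$, and set
\[
 H=DB(Z_0),\qquad N=DR(Z_1),\qquad A=\tfrac12(N-N^T),\qquad M=\tfrac12(N^{-1}+N^{-T}),
\]
\[
 Q=(N-H)^TH^{-1}(N-H)=N^TH^{-1}N-N-N^T+H .
\]
The matrix $Q$ is positive semidefinite, $M\succeq bL^{-2}I$, and $N^{-1}$ has operator norm at most $1/b$. Since $H$ is symmetric and $NMN^T=\frac12(N+N^T)$,
\begin{align*}
 \dv\sigma(Z_0)&=\tr(N^{-1}H)=\tr(MH)\ge0,\\
 \dv\tau(Z_1)&=\tr(H^{-1}N)=\tr(MN^TH^{-1}N)\ge0 .
\end{align*}
By \eqref{eq:ibp}, both divergences have mean $\E\ip{\Sigma^{-1}Z_0}{Z_1}$, which is at most $d$ by the Cauchy--Schwarz inequality. Hence $\E\tr(MQ)\le2\,\E[d-\tr(MN)]$.

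Next, $N^{-1}-M=-N^{-1}AN^{-T}$ is antisymmetric, so
\[
 d-\tr(MN)=\tr\big((N^{-1}-M)N\big)=-\tr(N^{-1}AN^{-T}A)\le b^{-2}\norm A_F^2 .
\]
Together with $\tr(MQ)\ge bL^{-2}\tr Q$, this gives
\begin{equation}\label{eq:Q}
 \E\tr Q\le\frac{2L^2}{b^3}\,\E\norm A_F^2 .
\end{equation}

\emph{Step 2. A dissipation identity.} Apply \eqref{eq:ibp} to $\xi=\Sigma\,DR^T(\tau-I)$. Its divergence at $Z_1$ is
\[
 \sum_k\tr\big(\Sigma\nabla^2R_k(Z_1)\big)(Z_0-Z_1)_k+\tr\big(\Sigma(N^TH^{-1}N-N^T)\big),
\]
which has an integrable negative part. We obtain
\[
 -\E\ip{\mathsf LR(Z_1)}{Z_0-Z_1}=\E\tr\big(\Sigma(N^TH^{-1}N-N^T)\big).
\]
Now apply \eqref{eq:ibp} to $\xi=\Sigma(B-R)$. Since $Z_0$ and $Z_1$ have the same law,
\[
 \E\ip{R(Z_1)}{Z_0-Z_1}=\int\ip{x}{B(x)-R(x)}\dd\gamma(x)=\E\tr\big(\Sigma(H-N)\big).
\]
Adding the two identities and using \eqref{eq:Q}, we get
\begin{equation}\label{eq:dissip}
 \E\ip{(R-\mathsf LR)(Z_1)}{Z_0-Z_1}=\E\tr(\Sigma Q)\le\frac{2\lambda_+L^2}{b^3}\,\E\norm A_F^2 .
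\end{equation}

\emph{Step 3. Integration along the semigroup.} Let $R$ be as in the statement. Write $R=\nabla\psi+w$ with $\psi$ locally Lipschitz and $w\in L^2(\gamma)$. The Gaussian Poincar\'e inequality shows that $\psi\in H^1(\gamma)$.

Put $R_t=e^{-t}P_tR$, so that $DR_t=e^{-2t}P_tDR$. For $t>0$, the map $R_t$ is smooth with bounded second derivatives, $e^{-2t}b$-monotone and $e^{-2t}L$-Lipschitz. Since $P_t\nabla\psi=e^t\nabla P_t\psi$ is a gradient, $DR_t$ has the same antisymmetric part as $e^{-t}DP_tw$.

The curve $t\mapsto R_t$ is $C^1$ from $(0,\infty)$ to $L^2(\gamma)$, with derivative $\mathsf LR_t-R_t$. It tends to $R$ as $t\to0$ and to $0$ as $t\to\infty$. Because $\gap$ is Lipschitz on $L^2(\gamma)$, the function $F(t)=\gap(R_t)$ is locally Lipschitz, with limits $\gap(R)$ and $0$.

Let $t$ be a point of differentiability of $F$, and let $(Z_0,Z_1)$ be the maximizing pair for $R_t$. The function $t'\mapsto\E\ip{R_{t'}(Z_1)}{Z_0-Z_1}$ touches $F$ from below at $t$, so the two derivatives agree there. We now apply \eqref{eq:dissip} to $R_t$. The constant gains a factor $e^{2t}$ and the squared antisymmetric part a factor $e^{-2t}$, whence
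\[
 -F'(t)\le\frac{2\lambda_+L^2}{b^3}\int\norm{DP_tw}_F^2\dd\gamma .
\]
On the other hand,
\[
 -\frac{\mathrm d}{\mathrm dt}\norm{P_tw}^2_{L^2(\gamma)}=2\int\norm{(DP_tw)\,\Sigma^{1/2}}_F^2\dd\gamma\ge2\lambda_-\int\norm{DP_tw}_F^2\dd\gamma .
\]
Integrating over $(0,\infty)$ gives $\gap(R)\le\kappa L^2b^{-3}\norm w^2_{L^2(\gamma)}$. It remains to minimize over $\psi$.
\end{proof}

\section{Proofs of Sections~\ref{sec:main} and~\ref{sec:triangular}}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Under (RE) we have $T^*_\sharp\mu=\mu_{s'}$, so (i) follows from \eqref{eq:monge} and Proposition~\ref{prop:general}(ii).

For (ii), the target is supported in the ball of radius $\ell$, so we can choose the potential $u$ convex and $\ell$-Lipschitz on $\R^d$. Define
\[
 \tilde u(y)=\sup_{\norm x\le2\ell}\{\ip xy-u(x)\},\qquad G(x,y)=u(x)+\tilde u(y)-\ip xy .
\]
The function $\tilde u$ is $2\ell$-Lipschitz, $G\ge0$ on $\D\times\R^d$, and $G(x,T(x))=0$ for $\mu$-almost every $x$. Therefore
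\[
 \bar G:=\int G(x,T^*(x))\dd\mu=\int(\tilde u\circ T^*-\tilde u\circ T)\dd\mu+\int\ip{x}{T(x)-T^*(x)}\dd\mu .
\]
The first integral is at most $2\ell\delta_1$. Choosing $Z_0,Z_1\sim\mu$ with $\E\norm{T(Z_0)-T^*(Z_1)}=\delta_1$ shows that the second is at most $\ell\delta_1+\gap(T^*)$. By Proposition~\ref{prop:general}(iii),
\begin{equation}\label{eq:G}
 \bar G\le3\ell\,\delta_1+2^{1+d/2}\ell\,\rho_1(T^*).
\end{equation}

Let $0<h\le\ell$ and $x\in\D$. Testing the supremum with $x\pm he_i$ gives
\[
 u(x)-u(x-he_i)-G(x,y)\le hy_i\le u(x+he_i)-u(x)+G(x,y).
\]
Apply this to $y=T^*(x)$ and to $y=T(x)$. It follows that
\[
 h\,|T^*_i(x)-T_i(x)|\le G(x,T^*(x))+\big[u(x+he_i)+u(x-he_i)-2u(x)\big].
\]
The bracket is nonnegative. Its integral along a line parallel to $e_i$ equals $h^2$ times the total increase of $\partial_iu$ on that line, so it is at most $2\ell h^2$. Its integral against $\mu$ is therefore at most $m(2\ell)^dh^2$. Summing over $i$,
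\[
 \norm{T-T^*}_{L^1(\mu)}\le d\big(\bar G/h+m(2\ell)^dh\big).
\]
If $\bar G\le\ell^2$, take $h=\bar G^{1/2}$, or let $h\to0$ when $\bar G=0$. Otherwise the error is at most $2\ell\le2\bar G^{1/2}$. In both cases \eqref{eq:G} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hermite}]
Apply Theorem~\ref{thm:main} with $q=p$, $\kappa=K=1$ and $\delta_2=0$. It remains to check that $\rho_2(T^*)=\rho$.

The space $L^2(\mu;\R^d)$ is the orthogonal sum, over $\beta\ne0$, of the spaces $E_\beta$ with orthonormal bases $\{h_{\beta-e_j}e_j:\beta_j\ge1\}$. The closure of the square-integrable gradients is the closed span of the vectors
\[
 \nabla h_\beta=\sum_j\sqrt{\beta_j}\,h_{\beta-e_j}e_j\in E_\beta .
\]
Let $(c_j)$ be the coordinates of $T^*$ in $E_\beta$, with $c_j=0$ when $\beta_j=0$. By Lagrange's identity, the contribution of $E_\beta$ to $\rho_2(T^*)^2$ is
\[
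 \frac1{|\beta|}\sum_{j<k}\big(\sqrt{\beta_j}\,c_k-\sqrt{\beta_k}\,c_j\big)^2 .
\]
The expression in parentheses vanishes unless $\beta_j,\beta_k\ge1$. In that case it is the coefficient of $h_\alpha$ in $\partial_jT^*_k-\partial_kT^*_j$, where $\alpha=\beta-e_j-e_k$. Since $|\beta|=|\alpha|+2$, summing over $\beta$ gives the formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The proofs of \eqref{eq:lower} and \eqref{eq:triangle} did not use monotonicity, so only the upper bound needs an argument. We claim that there is $\varepsilon>0$ such that every map $R$ satisfying the hypotheses on $T^*$ and $\rho_2(R)\le\varepsilon$ is $\frac a2$-monotone.

Otherwise, take counterexamples $R_n$ with $\rho_2(R_n)\to0$. After subtracting constants, the Arzel\`a--Ascoli theorem gives a subsequence that converges uniformly on $\D$, together with its Jacobians, to a map $R$. This limit is an $L^2$ limit of gradients, so $DR$ is symmetric. Being also triangular, $DR$ is diagonal, with entries at least $a$. Since $\D$ is convex, $R_n$ is $\frac a2$-monotone for large $n$ in the subsequence, a contradiction.

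If $\rho_2(T^*)\le\varepsilon$, Theorem~\ref{thm:main} applies. If $\rho_2(T^*)>\varepsilon$, then \eqref{eq:triangle} bounds the error by $\delta_2+L\operatorname{diam}(\D)\,\rho_2(T^*)/\varepsilon$.
\end{proof}

\end{document}
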